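\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\K}{\mathbb{K}}
\newcommand{\D}{\mathbb{D}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cL}{\mathcal{L}}

\title{On vector-valued functional equations with several dilations and rational coefficients: rationality versus hypertranscendence}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask when a functional equation with multiple recursive terms has a solution in closed form. For systems $\tilde Z(s)=\sum_iH_i(s)\tilde Z(a_is)+\tilde V(s)$ with rational coefficients and $0<|a_i|<1$, we prove that each component of a Laurent series solution is either rational or hypertranscendental, that is, it satisfies no algebraic differential equation. This was known when the $a_i$ are powers of a single number. The same alternative holds in the time variable for transient equations with rational data on a polydisc, in any dimension and without commutativity. We also treat the reflected VAR(1) process of dimension at least two with independent exponential interarrival and phase-type service times. If its matrix is nonsingular, entrywise positive and of spectral radius below one, the stationary transform is hypertranscendental along almost every ray.
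\end{abstract}

\section{Introduction}
This work is concerned with systems of the form
\begin{equation}\label{main}
\tilde Z(s)=\sum_{i=1}^{m}H_i(s)\tilde Z(a_is)+\tilde V(s),\qquad 0<|a_i|<1,
\end{equation}
where $\tilde Z(s)=(z_1(s),\ldots,z_N(s))^T$ is unknown, and the $N\times N$ matrices $H_i(s)$ and the vector $\tilde V(s)$ are given. Dimitriou and Adan \cite{DA} derive such systems for the Laplace--Stieltjes transforms (LSTs) of Markov-modulated reflected autoregressive processes and related queues. They solve them by iteration, which gives a series over multi-indices with recursively defined matrix coefficients. The ordinary M/G/1 queue, by contrast, has the Pollaczek--Khinchine formula. Our aim is to decide whether series of this kind can be summed.

We use a generous notion of closed form. An analytic function or a formal Laurent series $f(x)$ is \emph{differentially algebraic} (D-algebraic) if $F(x,f,f',\ldots,f^{(k)})=0$ for some nonzero complex polynomial $F$. Otherwise it is \emph{hypertranscendental}. The D-algebraic functions include the elementary, Bessel, hypergeometric and elliptic functions. They are closed under arithmetic operations, differentiation, indefinite integration, composition and inversion; see \cite{rubel}. A hypertranscendental function therefore has no finite expression built in this way.

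The question also arises for the transient behaviour. If $r$ marks the number of arrivals, the generating function of the transforms satisfies an equation of the form
\begin{equation}\label{trans}
\tilde Z(r,\cdot)=r\sum_{i=1}^{m}\mathcal U_i\bigl(\tilde Z(r,\alpha_i(\cdot))\bigr)+\tilde K .
\end{equation}
The operators $\mathcal U_i$ combine multiplication by matrices with the boundary terms that reflection creates. The transform variable may be multidimensional, and the mappings $\alpha_i$ need not commute.

Finally, we consider the reflected vector autoregressive, or VAR(1), process
\begin{equation}\label{var}
\tilde Z_{n+1}=[A\tilde Z_n+\tilde S_n-\tilde A_{n+1}]^+ .
\end{equation}
Its stationary joint LST is treated in \cite{DA} for a diagonal $2\times2$ matrix $A$. Non-diagonal matrices and higher dimensions are proposed there for further study.

\subsection{Related work}
Iterative solutions for reflected autoregressive processes were developed by Boxma, Mandjes and Reed \cite{BMR}. Adan, Boxma and Resing \cite{ABR} treated scalar equations with several recursive terms, and \cite{DA} treats systems. For some other reflected processes, much is known about which transforms are D-algebraic. See \cite{DHRS} for walks in the quarter plane and the survey \cite{fran} for reflected Brownian motion. Those classifications use the Galois theory of a single difference operator.

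If all the $a_i$ are integer powers of one number $q$, then \eqref{main} reduces to a linear $q$-difference equation. For such equations, Ramis \cite{ramis} excluded linear differential equations for non-rational solutions. Ishizaki \cite{ishi} proved hypertranscendence results in order one, and Hardouin and Singer \cite{HS} built a Galois theory for the problem. The closest result to ours is due to Adamczewski, Dreyfus and Hardouin \cite[Theorem 1.2]{ADH}. They prove that a Laurent series solution of a linear $q$-difference equation with rational coefficients is rational or hypertranscendental, provided that $q$ is not a root of unity. The results on two operators in \cite{SS,ADHW} assume a separate equation for each operator.

Those methods need the dilates of the solution to span a finite-dimensional space over $\C(s)$, and this can fail for \eqref{main}. For instance,
\begin{equation}\label{example}
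3f(s)=f(s/2)+f(s/3)+\frac1{1+s}
\quad\text{is solved by}\quad
f(s)=\sum_{i,j\ge0}\binom{i+j}{i}\frac{3^{-i-j-1}}{1+2^{-i}3^{-j}s}.
\end{equation}
The poles $-2^i3^j$ do not lie in finitely many geometric progressions, so $f$ satisfies no $q$-difference equation of the above type. We know of no earlier hypertranscendence theorem that covers general equations in which independent dilations occur together.

Our tools are classical. The recurrence for the coefficients of a D-algebraic series goes back to Hurwitz \cite{hurwitz}, and its arithmetic consequences to P\'olya, Popken and Mahler; see \cite{mahler}. Size estimates in finitely generated fields are standard in transcendence theory \cite{lang}. Playing the analytic smallness of Hankel determinants against their arithmetic is the method of Borel, P\'olya and Dwork \cite{dwork}. B\'ezivin \cite{bez} applied it to the irrationality of values of $q$-series. Our estimates for transfer operators are of the type introduced by Ruelle \cite{ruelle}.

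\subsection{Our contribution}
We prove three main results.
\begin{enumerate}
\item If $H_i$ and $\tilde V$ are rational, then every component of every formal Laurent series solution of \eqref{main} is rational or hypertranscendental (Theorem \ref{th1}). No relation between the $a_i$ is required, and the matrices $H_i$ may be singular or have poles at $0$. For $|q|\ne1$, this extends the theorem of \cite{ADH} from one dilation to any number. It shows, for example, that the function in \eqref{example} is hypertranscendental.
\item If the data of \eqref{trans} are rational and regular on a closed polydisc, which each $\alpha_i$ maps into its interior, then the same alternative holds in the variable $r$ (Theorem \ref{th2}).
\item Consider \eqref{var} in dimension at least two, with $A$ nonsingular, entrywise positive and of spectral radius below one. Let the inputs be independent, with exponential interarrival times and with service times that satisfy a regularity condition met by all phase-type laws on $(0,\infty)$. Then the stationary LST is hypertranscendental along almost every ray (Theorem \ref{th3}). There are no rational exceptions, although such exceptions exist in dimension one.
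\end{enumerate}
The first two results come from one inequality, Proposition \ref{liou}, and use no Galois theory. A non-rational D-algebraic series has conjugates, with arbitrarily close parameters, that rational functions of degree of order $n$ cannot approximate better than $\exp(-Cn\log^2n)$. Every such conjugate solves a nearby functional equation. Iterating that equation gives approximations with error $\exp(-n^{1+\delta})$, for some $\delta>0$, which is a contradiction.

\subsection{Organization of the paper}
Section \ref{theory} contains the inequality and the results for \eqref{main} and \eqref{trans}. Section \ref{appl} applies them to the Markov-dependent queue of \cite{DA}. Section \ref{multi} treats the reflected VAR(1) process, and Section \ref{conc} lists some open questions. Two arithmetic lemmas are proved in Appendix \ref{app}.

\section{The dichotomy: general theory}\label{theory}
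For a power series $f=\sum_{j\ge0}f_jx^j$, put
\[
\|f\|_k=\max_{j\le k}|f_j|,\qquad \Delta_n(f)=\det(f_{i+j})_{0\le i,j<n}.
\]
Kronecker's theorem \cite[Chapter I]{salem} states that $f$ is rational if and only if $\Delta_n(f)=0$ for all large $n$. The degree of a rational function is the larger of the degrees of its coprime numerator and denominator.

Let $\sigma$ be a field automorphism of $\C$, not assumed to be continuous. We write $f^\sigma$ for the series or rational function obtained by applying $\sigma$ to the coefficients of $f$. Given a finite set $\Theta\subset\C$ and $\epsilon>0$, we call $\sigma$ \emph{admissible} if $|\sigma(\theta)-\theta|<\epsilon$ for all $\theta\in\Theta$. The letters $c,C$ denote positive constants. They may change from line to line, but they never depend on $n$ or $\sigma$.

For $P=\sum_{\mathbf k}p_{\mathbf k}X^{\mathbf k}\in\Z[X_1,\ldots,X_p]$, put $|P|_*=\sum_{\mathbf k}|p_{\mathbf k}|2^{|\mathbf k|}$. This quantity is subadditive and submultiplicative, and $2^{\deg P}\le|P|_*$ if $P\neq0$. Consequently
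\begin{equation}\label{upper}
|P(z)|\le|P|_*^{\,C}\quad\text{for $z$ in a fixed bounded set,}
\end{equation}
with $C$ independent of $P$. The same bound holds for the norm of $P$ evaluated at commuting matrices of bounded norm.

\begin{lemma}\label{size}
Let $\K$ be a subfield of $\C$, and let $f\in\K[[x]]$ be D-algebraic. There are $\xi\in\K^p$ and a polynomial $Q$, with coefficients among the entries of $\xi$ and without positive integer roots, with the following property. For $n\ge2$ put $D_n=\prod_{k=1}^nQ(k)^{\lfloor n/k\rfloor}$. Then
\[
D_nf_j=P_{n,j}(\xi),\qquad 0\le j\le n,
\]
for some $P_{n,j}\in\Z[X_1,\ldots,X_p]$ with $|P_{n,j}|_*\le e^{Cn\log^2n}$.
\end{lemma}

\begin{lemma}\label{conj}
Let $\xi\in\C^p$ and $\epsilon>0$. There is a constant $C$ with the following property. For every $P\in\Z[X_1,\ldots,X_p]$ with $P(\xi)\ne0$, some automorphism $\sigma$ of $\C$ satisfies
\[
\max_i|\sigma(\xi_i)-\xi_i|<\epsilon,\qquad|\sigma(P(\xi))|\ge(2|P|_*)^{-C}.
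\]
\end{lemma}

Both lemmas are proved in Appendix \ref{app}. Together they give an inequality of Liouville type.

\begin{proposition}\label{liou}
Let $f\in\C[[x]]$ be D-algebraic and not rational, and fix $\Theta$ and $\epsilon$. For infinitely many $n$ there is an admissible $\sigma$ such that
\begin{equation}\label{l1}
|\Delta_n(f^\sigma)|\ge e^{-Cn^2\log^2n}\,\|f^\sigma\|_{3n}^{\,n},
\end{equation}
and such that every rational power series $R$ of degree at most $n/3$ satisfies
\begin{equation}\label{l2}
\|f^\sigma-R\|_{2n}\ge e^{-Cn\log^2n}\,\|f^\sigma\|_{3n}.
\end{equation}
\end{proposition}

\begin{proof}
\textbf{Step 1: Choice of $\sigma$.}
Take $\xi$ from Lemma \ref{size} and append to it the elements of $\Theta$. By Kronecker's theorem there are infinitely many $n\ge6$ with $\Delta_n(f)\ne0$. For such an $n$, the polynomial $P=\det(P_{3n,i+j})_{0\le i,j<n}$ satisfies
\[
P(\xi)=D_{3n}^{\,n}\Delta_n(f)\neq0,\qquad |P|_*\le e^{Cn^2\log^2n}.
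\]
Let $\sigma$ be given by Lemma \ref{conj}, and put $g=\sigma(D_{3n})f^\sigma$. Then $g_j=P_{3n,j}(\sigma(\xi))$ for $j\le3n$, and $\Delta_n(g)=\sigma(P(\xi))$. By \eqref{upper} and Lemma \ref{conj},
\[
\|g\|_{3n}\le B,\qquad|\Delta_n(g)|\ge B^{-n},\qquad\text{where }B=e^{Cn\log^2n}.
\]
Both assertions are unaffected when $f^\sigma$ is multiplied by a nonzero constant, so it suffices to prove them for $g$. The first follows from $|\Delta_n(g)|\ge B^{-2n}\|g\|_{3n}^n$.

\medskip\noindent\textbf{Step 2: Rational approximation.}
Put $\delta=\|g-R\|_{2n}$. We may assume that $\delta\le B$, so $\|R\|_{2n}\le2B$. The linear recurrence for the coefficients of $R$ shows that its Hankel matrix has rank at most $n/3+1\le n/2$. Write $g=R+(g-R)$ and expand $\Delta_n(g)$ by linearity in the columns. Each nonzero term takes at least $n/2$ columns from $g-R$. Hence
\[
B^{-n}\le2^n\,n!\,(2B)^n(\delta/B)^{n/2}.
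\]
It follows that $\delta\ge B/(16n^2B^4)\ge\|g\|_{3n}/(16n^2B^4)$, which proves \eqref{l2}.
\end{proof}

\subsection{The stationary case}
\begin{theorem}\label{th1}
Let $a_1,\ldots,a_m$ be complex numbers with $0<|a_i|<1$, and let $H_i$ and $\tilde V$ have entries in $\C(s)$. If $\tilde Z\in\C((s))^N$ satisfies \eqref{main}, then for every $\tilde c\in\C(s)^N$ the series $f=\tilde c^{\,T}\tilde Z$ is rational or hypertranscendental.
\end{theorem}

\begin{proof}
We first reduce to a scalar equation. We then iterate it to construct rational approximations that are too good for \eqref{l2}.

\medskip\noindent\textbf{Step 1: Reduction to a scalar equation.}
We adapt Perdry's proof \cite{perdry} of the Krull intersection theorem. Let $\mathcal R=\C(s)[\tau_1,\ldots,\tau_m]$ be the skew polynomial ring in which the $\tau_i$ commute with each other and $\tau_ih(s)=h(a_is)\tau_i$. It is graded by the total degree in the $\tau_i$. A skew polynomial ring, twisted by an automorphism, over a left Noetherian ring is left Noetherian \cite[Theorem 1.2.9]{MR}. Hence $\mathcal R$ is left Noetherian. It acts on $\C((s))/\C(s)$ through $\tau_ig(s)=g(a_is)$.

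The row vector $\tilde u_k=\tilde c^{\,T}(\sum_iH_i\tau_i)^k\in\mathcal R^N$ is homogeneous of degree $k$. By \eqref{main}, $\tilde u_k\tilde Z\equiv f$ modulo $\C(s)$ for all $k\geq0$. Since $\mathcal R^N$ is Noetherian, there is a $k$ with $\tilde u_k=\sum_{l<k}b_l\tilde u_l$ and $b_l\in\mathcal R$. Taking homogeneous parts, we may assume that $b_l$ is homogeneous of degree $k-l\ge1$. Applying this relation to $\tilde Z$ gives $f\equiv\sum_lb_lf$.

Every nonempty product of the $a_i$ has modulus in $(0,1)$. After renaming these products and their number, we therefore have
\begin{equation}\label{scalar}
f(s)=\sum_{i=1}^mh_i(s)f(a_is)+h_0(s),\qquad h_i\in\C(s),\quad0<|a_i|<1 .
\end{equation}
Subtracting the polar part of $f$ only changes $h_0$, so we may assume that $f\in\C[[s]]$. Suppose from now on that $f$ is D-algebraic and not rational. In particular, $m\ge1$.

\medskip\noindent\textbf{Step 2: The conjugate equations.}
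Write $h_i=s^{-\nu}u_i/w$ for $0\le i\le m$, with an integer $\nu\ge0$ and polynomials $u_i,w$ such that $w(0)=1$. Let $\Theta$ consist of the $a_i$ and the coefficients of these polynomials. For small $\epsilon$ there are $\kappa,\varrho\in(0,1)$ such that every admissible $\sigma$ satisfies
\begin{equation}\label{unif}
|\sigma(a_i)|\le\kappa,\qquad\sum_{j\ge0}\bigl|(u_i^\sigma/w^\sigma)_j\bigr|\varrho^j\le C .
\end{equation}
Indeed, the coefficients of $u_i^\sigma$ and $w^\sigma$ are uniformly bounded and $w^\sigma(0)=1$. Put
\[
\cL g(s)=\sum_{i=1}^mh_i^\sigma(s)\,g(\sigma(a_i)s).
\]
Each coefficient of \eqref{scalar} is a finite algebraic identity, so $f^\sigma=\cL f^\sigma+h_0^\sigma$.

Take a large $n$ and a corresponding $\sigma$ from Proposition \ref{liou}. Put
\[
L=\lfloor n/4\rfloor,\qquad M=\lfloor n^{1/(m+1)}\rfloor,
\]
and let $T$ be the sum of the terms of $f^\sigma$ of degree less than $L$. Iterating $M$ times gives
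\begin{equation}\label{approx}
f^\sigma-R=\cL^M(f^\sigma-T),\qquad\text{where }R=\sum_{k<M}\cL^kh_0^\sigma+\cL^MT .
\end{equation}

\medskip\noindent\textbf{Step 3: The degree of $R$.}
Expand the powers of $\cL$. Each term of $R$ is a product of at most $M$ dilates of the $h_i^\sigma$, possibly multiplied by a dilate of $T$. Within one term, the dilations of the $h_i^\sigma$ are monomials in the $\sigma(a_i)$ of distinct total degrees less than $M$. Thus
\[
s^{\nu M}\prod_{k_1+\cdots+k_m<M}w^\sigma\bigl(\sigma(a_1)^{k_1}\cdots\sigma(a_m)^{k_m}s\bigr)
\]
is a common denominator, and its degree is at most $CM^m$. At infinity, $R(s)=O(|s|^{L+CM})$. Hence $\deg R\le L+CM^m\le n/3$ for large $n$.

\medskip\noindent\textbf{Step 4: The size of the remainder.}
Put $|g|_k=\sum_{j\le k}|g_j|\varrho^j$. If $g$ is divisible by $s^l$ with $l\ge\nu$, then $\cL g$ is divisible by $s^{l-\nu}$. Moreover, by \eqref{unif},
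\[
|\cL g|_{k-\nu}\le C\kappa^l|g|_k .
\]
For large $n$ we have $L-\nu M\ge n/5$ and $3n-\nu M\ge2n$. Apply the inequality $M$ times, starting from $g=f^\sigma-T$ and $k=3n$. By \eqref{approx}, $R$ is a power series and
\[
\|f^\sigma-R\|_{2n}\le\varrho^{-2n}\bigl(C\kappa^{n/5}\bigr)^M(3n+1)\|f^\sigma\|_{3n}\le e^{-cnM}\|f^\sigma\|_{3n}
\]
for large $n$. Since $M/\log^2n\to\infty$ and $\|f^\sigma\|_{3n}>0$, this contradicts \eqref{l2}.
\end{proof}

The theorem can be read as a property of all D-algebraic series.

\begin{corollary}
Let $f\in\C((s))$ be D-algebraic and not rational. If $b_1,\ldots,b_m$ are nonzero complex numbers with distinct moduli, then $1,f(b_1s),\ldots,f(b_ms)$ are linearly independent over $\C(s)$.
\end{corollary}

\begin{proof}
In a nontrivial relation, take the $b_i$ of largest modulus that has a nonzero coefficient. Dividing by that coefficient and replacing $s$ by $s/b_i$ gives an equation of the form \eqref{scalar}.
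\end{proof}

\begin{remark}
Commuting affine contractions of $\C$ have a common fixed point. After a translation, Theorem \ref{th1} therefore applies to any finite family of nonconstant commuting affine contractions, for solutions that are meromorphic at that point. Neither commutativity nor the rationality of the coefficients can be dropped. Indeed, $f(s)=\cot\pi s$ and $g(s)=(1-e^{-s})/s$ are D-algebraic and not rational, while
\[
f(s)=\tfrac12f\bigl(\tfrac s2\bigr)+\tfrac12f\bigl(\tfrac{s+1}2\bigr),\qquad g(s)=\tfrac12(1+e^{-s/2})\,g\bigl(\tfrac s2\bigr).
\]
\end{remark}

\subsection{The transient case}
In the variable $r$, commutativity is not needed. Let $\D=\D_1\times\cdots\times\D_d\subset\C^d$ be an open polydisc. Call a rational function \emph{regular} if its denominator has no zero on $\overline\D$. Let $\mathcal A$ be the algebra of operators on $\C^N$-valued functions that is generated by multiplication by $N\times N$ matrices of regular rational functions, together with the divided differences
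\[
\partial_{j,\lambda}g(s)=\frac{g(s)-g(s)|_{s_j=\lambda}}{s_j-\lambda},\qquad1\le j\le d,\quad\lambda\in\D_j .
\]

\begin{theorem}\label{th2}
Let $\mathcal U_1,\ldots,\mathcal U_m\in\mathcal A$. Suppose that $\tilde K$ and the mappings $\alpha_i$ have regular rational components, and that $\alpha_i(\overline\D)\subset\D$. Let $\tilde Z$ be the solution of \eqref{trans} as a power series in $r$. For every $s\in\D$ and $\tilde c\in\C^N$, the series $f(r)=\tilde c^{\,T}\tilde Z(r,s)$ is rational or hypertranscendental.
\end{theorem}

\begin{proof}
After an affine change of each coordinate, $\D$ is the unit polydisc. Put $\cL g=\sum_i\mathcal U_i(g\circ\alpha_i)$, so that $f_n=\tilde c^{\,T}(\cL^n\tilde K)(s)$. Suppose that $f$ is D-algebraic and not rational.

\medskip\noindent\textbf{Step 1: The conjugate equations.}
Fix expressions for the $\mathcal U_i$, the $\alpha_i$ and $\tilde K$. Let $\Theta$ contain all numbers occurring in them, the coordinates of $s$ and $\tilde c$, and one nonzero coefficient of $f$. Choose $\epsilon$ so small that the following hold for some $\kappa\in(0,1)$, uniformly over admissible $\sigma$:
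\begin{itemize}
\item the conjugate denominators are bounded away from zero on $\overline\D$;
\item $\alpha_i^\sigma(\overline\D)\subset\kappa\overline\D$ and $\sigma(s)\in\kappa\overline\D$;
\item $|\sigma(\lambda)|\le\kappa$ for each divided difference that occurs;
\item $\|f^\sigma\|_{3n}\ge c$ for large $n$.
\end{itemize}
Let $\cL_\sigma$ be the operator formed from the conjugate data. Consider the rational functions $u/w$ for which neither $w$ nor $w^\sigma$ vanishes on $\overline\D$. Sums, and the multiplications, compositions and divided differences in $\cL$, preserve this class. On this class they are algebraic operations, so $(\cL g)^\sigma=\cL_\sigma g^\sigma$. Hence
\[
\sigma(f_n)=\sigma(\tilde c)^T(\cL_\sigma^n\tilde K^\sigma)(\sigma(s)).
\]

\medskip\noindent\textbf{Step 2: Singular values.}
We work in the Hardy space $H^2(\D)^N$, in which the monomials are orthonormal. A multiplication operator is bounded by the supremum norm of its matrix. If $S_j$ is the backward shift in $s_j$, then $\partial_{j,\lambda}=\sum_{k\ge0}\lambda^kS_j^{k+1}$, whose norm is at most $(1-|\lambda|)^{-1}$. The conjugates of the $\mathcal U_i$ are therefore uniformly bounded.

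If $g$ has no terms of total degree less than $M$, the Cauchy--Schwarz inequality gives $\sup_{\kappa\overline\D}|g|\le C\kappa^{M/2}\|g\|$. Hence $\|\cL_\sigma g\|\le C\kappa^{M/2}\|g\|$. Such $g$ form a subspace of codimension at most $NM^d$. So the $k$th singular value of $\cL_\sigma$ is at most $C\exp(-ck^{1/d})$. The norm of the $k$th exterior power is the product of the first $k$ singular values, and thus
\[
\|\wedge^k\cL_\sigma\|\le\exp(Ck-ck^{1+1/d}).
\]

\medskip\noindent\textbf{Step 3: Hankel determinants.}
Write $\sigma(f_n)=\langle\cL_\sigma^nv,v'\rangle$, where $v=\tilde K^\sigma$ and $v'$ represents the evaluation functional. Both vectors have norm at most $C$. Put $\Phi_n=v\wedge\cL_\sigma v\wedge\cdots\wedge\cL_\sigma^{n-1}v$. Since $\Phi_n=v\wedge(\wedge^{n-1}\cL_\sigma)\Phi_{n-1}$,
\[
\|\Phi_n\|\le\|v\|^n\prod_{k<n}\|\wedge^k\cL_\sigma\|\le\exp(Cn^2-cn^{2+1/d}).
\]
The same bound holds for the vector $\Phi_n'$ built from $v'$ and the adjoint $\cL_\sigma^*$. Finally,
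\[
\Delta_n(f^\sigma)=\det\bigl(\langle\cL_\sigma^iv,(\cL_\sigma^*)^jv'\rangle\bigr)_{0\le i,j<n}=\langle\Phi_n,\Phi_n'\rangle .
\]
Thus $|\Delta_n(f^\sigma)|\le\exp(Cn^2-cn^{2+1/d})$ for every admissible $\sigma$. This contradicts \eqref{l1}.
\end{proof}

\section{Application example: the Markov dependent queue}\label{appl}
We consider the model of \cite[Section 3.1]{DA}. Let $\{Y_n\}$ be an irreducible Markov chain on $\{1,\ldots,N\}$ with transition probabilities $p_{i,j}$, and let
\[
W_{n+1}=[a_{Y_n}W_n+S_n-A_{n+1}]^+,\qquad a_i\in(0,1).
\]
Given the chain, all service and interarrival times are independent. The service time $S_n$ has LST $\beta_{Y_n}$, and $A_{n+1}$ is exponential with rate $\lambda_{Y_{n+1}}$.

For $y\ge0$ and an exponential variable $X$ with rate $\lambda$,
\begin{equation}\label{refl}
\E\bigl(e^{-s[y-X]^+}\bigr)=\frac{\lambda e^{-sy}-se^{-\lambda y}}{\lambda-s}=(1-s\,\partial_{1,\lambda})e^{-sy}.
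\end{equation}
Hence the stationary transforms $z_j(s)=\E(e^{-sW}1_{\{Y=j\}})$ satisfy, as in \cite{DA},
\begin{equation}\label{queue}
z_j(s)=\frac{\lambda_j}{\lambda_j-s}\sum_{i=1}^Np_{i,j}\beta_i(s)z_i(a_is)-\frac{s\,v_j}{\lambda_j-s},\qquad v_j=P(W=0,Y=j).
\end{equation}
The constants $v_j$ need not be computed, because Theorem \ref{th1} allows arbitrary complex coefficients.

\begin{theorem}\label{thq}
Suppose that $\beta_1,\ldots,\beta_N$ are rational.
\begin{enumerate}
\item[(i)] Each of $z_1(s),\ldots,z_N(s)$ and $\E(e^{-sW})$ is rational or hypertranscendental.
\item[(ii)] If $W_0=0$, then for every $s\ge0$ the series $\sum_nr^n\E(e^{-sW_n})$ is rational or hypertranscendental in $r$.
\item[(iii)] Suppose that $\beta_i(s)=\mu_i/(\mu_i+s)$ and that all $p_{i,j}$ are positive. If $a_1,\ldots,a_N$, $\mu_2/\mu_1,\ldots,\mu_N/\mu_1$ are multiplicatively independent, then all the functions in (i) are hypertranscendental.
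\end{enumerate}
\end{theorem}

\begin{proof}
(i) A rational LST has no pole in $Re(s)\ge0$, so the service times have an exponential moment. In stationarity, $W_0\le\sum_{k\ge1}\kappa^{k-1}S_{-k}$ with $\kappa=\max_ia_i$. By Jensen's inequality, $W$ also has an exponential moment. Thus the $z_j$ are analytic in a half-plane $Re(s)>-\epsilon$, and Theorem \ref{th1} applies to \eqref{queue}.

(ii) By \eqref{refl}, one step of the recursion maps a vector of transforms $(g_i)$ to the vector with components $(1-s\,\partial_{1,\lambda_j})\sum_ip_{i,j}\beta_i(s)g_i(a_is)$. Apply Theorem \ref{th2} on the disc with centre $R$ and radius $R+\epsilon$, where $\epsilon$ is small and $R$ is large. Each mapping $s\mapsto a_is$ sends the closed disc into its interior.

(iii) Equation \eqref{queue} continues the $z_j$ meromorphically to $\C$. There are no poles in $Re(s)>-\epsilon$. If $s$ is a pole of some $z_j$, then either $s=-\mu_l$ for some $l$, or $a_is$ is a pole of $z_i$ for some $i$. So every pole has the form $-\mu_la_1^{-k_1}\cdots a_N^{-k_N}$ with integers $k_i\ge0$.

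The independence assumption is invariant under relabelling, so let $\mu_1$ be the smallest rate. Then $z_1$ is analytic in $Re(s)>-\mu_1$. The Laplace transform of a positive measure is singular at its abscissa of convergence \cite[Chapter II, \S5]{widder}. Hence
\[
z_1(-a_1\mu_1)=\E\bigl(e^{a_1\mu_1W}1_{\{Y=1\}}\bigr)>0 .
\]
Put $s_k=-\mu_1a_1^{-k}$ and $g_i(s)=\beta_i(s)z_i(a_is)$. We have just seen that $g_1$ has a pole at $s_0$. By independence, the $g_i$ with $i\ne1$ are analytic at every $s_k$.

Suppose that $g_1$ has a pole at $s_k$. Its coefficients $\lambda_jp_{1,j}/(\lambda_j-s_k)$ in \eqref{queue} are all positive, so every $z_j$ and their sum have a pole at $s_k$. Since $\beta_1$ has no zeros, $g_1$ then has a pole at $s_{k+1}$. By induction, the functions in (i) have infinitely many poles and are not rational.
\end{proof}

\begin{remark}\label{rat}
The rational case does occur. Take $N=1$, $\lambda_1=1$, $a_1=a$, and the hyperexponential service time with LST
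\[
\beta_1(s)=\frac{2-2a}{2-a}\cdot\frac1{1+s}+\frac a{2-a}\cdot\frac2{2+as}=\frac{2(1+as)}{(1+s)(2+as)} .
\]
The LST $z_1(s)=(2+s)/(2+2s)$ satisfies $\beta_1(s)z_1(as)=1/(1+s)$. It therefore solves \eqref{queue} with $v_1=1/2$, and it is the stationary transform.
\end{remark}

\section{Multidimensional extension: the reflected VAR(1) process}\label{multi}
Consider \eqref{var} in dimension $d$, where $A$ is a nonnegative matrix with spectral radius $\rho(A)<1$. As in \cite[Section 4.2]{DA}, all components of the inputs are independent. The service times $S_{j,n}$ have finite mean and LST $\beta_j$, and the interarrival times $A_{j,n}$ are exponential with rate $\lambda_j$. The recursion is a contraction in a weighted maximum norm, so it has a unique stationary law. Let $f(s)=\E(e^{-s\cdot\tilde Z})$ be its LST.

Put $I=\{1,\ldots,d\}$. For $J\subset I$, let $s^J$ be the vector $s$ with $s_j$ replaced by $\lambda_j$ for every $j\in J$. Applying \eqref{refl} in each coordinate shows that one step of \eqref{var} acts on LSTs by
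\begin{equation}\label{op}
\cL g(s)=\prod_{j\in I}(1-s_j\partial_{j,\lambda_j})\Bigl[g(A^Ts)\prod_{j\in I}\beta_j(s_j)\Bigr]=\sum_{J\subset I}k_J(s)\,g(A^Ts^J),
\end{equation}
where
\[
k_J(s)=\prod_{j\notin J}\frac{\lambda_j\beta_j(s_j)}{\lambda_j-s_j}\prod_{j\in J}\frac{s_j\beta_j(\lambda_j)}{s_j-\lambda_j}.
\]
For $d=2$, the equation $f=\cL f$ is the one obtained in \cite{DA}. The mappings $s\mapsto A^Ts^J$ do not commute in general, and Theorem \ref{th1} does not apply. We use Lemma \ref{size} at infinity instead, under the following condition.
\begin{itemize}
\item[(S)] As $x\to+\infty$, each $\beta_j(x)$ has an asymptotic expansion $\sum_{n\ge1}b_{j,n}x^{-n}$ whose coefficients are not all zero.
\end{itemize}
Condition (S) holds for positive service times with rational LST. By Watson's lemma, it also holds for a density that is smooth on some interval $[0,\delta]$ and has a nonzero Taylor series at $0$.

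\begin{theorem}\label{th3}
Let $d\ge2$, and let $A$ be nonsingular, with positive entries and $\rho(A)<1$. Assume (S). Then, for Lebesgue-almost every $u\in(0,\infty)^d$, the function $x\mapsto f(xu)$, $x>0$, is hypertranscendental.
\end{theorem}

In particular, $f$ cannot be built from $s_1,\ldots,s_d$ by finitely many arithmetic operations and substitutions into D-algebraic functions of one variable.

\begin{proof}
We expand $f(xu)$ in powers of $1/x$ and locate the poles of the coefficients as functions of $u$. These poles will accumulate faster than Lemma \ref{size} permits.

\medskip\noindent\textbf{Step 1: Expansion at infinity.}
Write $f=V+\mathcal Kf$, where $\mathcal K$ contains the terms $J\ne I$ of \eqref{op}, and
\[
V(s)=p\prod_j\frac{s_j}{s_j-\lambda_j},\qquad p=f(A^T\lambda)\prod_j\beta_j(\lambda_j)>0 .
\]
Consider a ray $s=xu+b$ with $u>0$ and $b\ge0$ componentwise. Since $A$ has positive entries, each mapping $s\mapsto A^Ts^J$ with $J\neq I$ sends it to another such ray, whose direction depends linearly on $u$. On such a ray, $k_J=O(x^{-2})$ for $J\ne I$. As $0\le f\le1$, iteration gives
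\[
f(xu+b)=\sum_{k<n}\mathcal K^kV(xu+b)+O(x^{-2n}),\qquad x\to\infty .
\]
Each term of the sum is a finite combination of products of functions of one variable that have expansions at infinity. Their arguments have the form $x\,\ell\cdot u+\text{const}$, with $\ell\ge0$ and $\ell\ne0$. Thus $f(xu+b)$ has a full expansion in powers of $1/x$. For fixed $b$, the coefficients are rational functions of $u$ without poles in $(0,\infty)^d$. For $b=0$ we write
\[
f(xu)\sim\sum_{n\ge0}c_n(u)x^{-n},\qquad c_0=p,\qquad c_1(u)=p\sum_j\frac{\lambda_j}{u_j}.
\]

\medskip\noindent\textbf{Step 2: Poles of the coefficients.}
By (S), $k_\emptyset(xu)\sim\sum_{i\ge\nu}\gamma_i(u)x^{-i}$ for some $\nu\geq1$, where the $\gamma_i$ are Laurent polynomials and $\gamma_\nu$ is a nonzero monomial. Comparing expansions in $f=\cL f$ gives
\begin{equation}\label{rec}
c_n(u)=\sum_{i=\nu}^n\gamma_i(u)\,c_{n-i}(A^Tu)+g_n(u),
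\end{equation}
where $g_n$ comes from the terms $J\ne\emptyset$. The factor $f(A^Ts^J)$ does not depend on $s_j$ for $j\in J$. So $g_n$ is a sum of products of a Laurent polynomial with a rational function that omits at least one variable. Since $d\ge2$, neither $g_n$ nor any $\gamma_i$ has a pole along a hyperplane $\ell\cdot u=0$ with $\ell>0$.

For a nonzero $\ell\ge0$, let $n(\ell)$ be the least $n$ for which $c_n$ has a pole along $\ell\cdot u=0$. As $A$ is nonsingular, $c_n(A^Tu)$ has a pole along $(A\ell)\cdot u=0$ exactly when $c_n$ has one along $\ell\cdot u=0$. Moreover $A\ell>0$. So \eqref{rec} gives $n(A\ell)=n(\ell)+\nu$ whenever $n(\ell)$ is finite. The first unit vector $e_1$ has $n(e_1)=1$. Hence
\begin{equation}\label{poles}
c_{1+k\nu}\text{ has a pole along }\ell_k\cdot u=0,\qquad\text{where }\ell_k=A^ke_1/\|A^ke_1\|_1 .
\end{equation}
By the Perron--Frobenius theorem, $\ell_k$ converges exponentially fast to a positive eigenvector $\ell_\infty$ of $A$. No $\ell_k$ equals $\ell_\infty$, because $A$ is nonsingular and $e_1$ is not positive. The $\ell_k$ are also distinct, since a repetition would make the convergent sequence eventually periodic, and hence eventually equal to $\ell_\infty$.

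\medskip\noindent\textbf{Step 3: Consequences of a differential equation.}
Let $\K_0\subset\mathbb R$ be a countable field containing the coefficients of all the $c_n$. Almost every $u$ has coordinates that are algebraically independent over $\K_0$. Fix such a $u>0$, and suppose that $F(x)=f(xu)$ is D-algebraic.

Since $F$ is an LST, each of its derivatives is bounded on $[1,\infty)$. Apply Landau's inequality $\sup|g'|^2\le4\sup|g|\sup|g''|$ on $[x,\infty)$ to the remainders of the expansion of $F$. It shows, by induction, that the expansion may be differentiated termwise any number of times. The expansion therefore satisfies the differential equation of $F$. Putting $y=1/x$, we find that $\sum_nc_n(u)y^n$ is D-algebraic.

Apply Lemma \ref{size} with $\K=\K_0(u)$, which we identify with a field of rational functions in $d$ variables. Let $h\in\K_0[u]$ be a common denominator of the entries of $\xi$, and put $\widehat Q(t,u)=h(u)Q(t)\in\K_0[t,u]$. For every integer $t\ge1$, the polynomial $\widehat Q(t,\cdot)$ is nonzero. By the lemma, each irreducible factor of the denominator of $c_n$ divides $h$ or some $\widehat Q(t,\cdot)$ with $1\le t\le n$.

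By \eqref{poles}, for all large $k$ there is thus a positive integer $t_k\le1+k\nu$ such that
\begin{equation}\label{div}
\ell_k\cdot u\ \text{ divides }\ \widehat Q(t_k,u).
\end{equation}
A nonzero polynomial has only finitely many linear factors, so $t_k\to\infty$.

\medskip\noindent\textbf{Step 4: The contradiction.}
Choose $u^0\in\mathbb R^d$ with $\widehat Q(1,u^0)\ne0$ such that every $z_k:=\ell_k\cdot u^0$ differs from $z_\infty:=\ell_\infty\cdot u^0$. This excludes only a null set. With $\mathbf 1=(1,\ldots,1)^T$, factor
\[
\widehat Q(t,u^0-z\mathbf 1)=(z-z_\infty)^lq(t,z),\qquad q(\cdot,z_\infty)\not\equiv0 .
\]
Since $\ell_k\cdot(u^0-z_k\mathbf 1)=0$, relation \eqref{div} gives $q(t_k,z_k)=0$. Therefore
\[
|q(t_k,z_\infty)|=|q(t_k,z_\infty)-q(t_k,z_k)|\le Ck^C|z_k-z_\infty|\longrightarrow0 .
\]
A nonzero polynomial cannot tend to zero along a sequence $t_k\to\infty$. This completes the proof.
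\end{proof}

For the transient behaviour, we return to Theorem \ref{th2}.

\begin{theorem}\label{th4}
Let $A$ be nonnegative with $\rho(A)<1$, let the $\beta_j$ be rational, and let $\tilde Z_0=0$. For every $s\in[0,\infty)^d$, the series $\sum_nr^n\E(e^{-s\cdot\tilde Z_n})$ is rational or hypertranscendental in $r$. If the assumptions of Theorem \ref{th3} also hold, then it is hypertranscendental for almost every $s$.
\end{theorem}

\begin{proof}
The coefficients of the series are $f_n(s)$, where $f_n=\cL^n1$. The vector $w=\sum_{k\geq0}(A^T)^k\mathbf 1$ is positive, and $w':=A^Tw=w-\mathbf 1$. Let $\D_j$ be the disc with centre $Rw_j$ and radius $(R+\epsilon)w_j$. For $z\in\overline\D$,
\[
|(A^Tz)_j-Rw_j|\le(R+\epsilon)w_j'+R(w_j-w_j')<(R+\epsilon)w_j ,
\]
so $A^T\overline\D\subset\D$. For small $\epsilon$, the $\beta_j$ are regular whatever the value of $R$. For large $R$, the polydisc contains $\lambda$ and $s$. By the first expression in \eqref{op}, Theorem \ref{th2} applies.

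Now add the assumptions of Theorem \ref{th3}. The function $\beta_1$ has a pole $\zeta$, and $f_1$ has a pole along $s_1=\zeta$. As in Step 2 above, the terms $J\ne\emptyset$ of \eqref{op} have no pole along a hyperplane with a positive normal vector. Along such a hyperplane, $k_\emptyset$ has neither a zero nor a pole. By induction, $f_{k+1}$ has a pole along $(A^ke_1)\cdot s=\zeta$. These hyperplanes are distinct.

Let the coordinates of $s$ be algebraically independent over a countable field $\K_0$ that contains the coefficients of all the $f_n$. This holds for almost every $s$. If the series were rational, the numbers $f_n(s)$ would eventually satisfy a linear recurrence over $\C$, and hence one over $\K_0(s)$. That recurrence would be an identity between rational functions. The denominators of the $f_n$ would then have only finitely many irreducible factors in total, which is a contradiction.
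\end{proof}

\section{Conclusion and suggestions for future research}\label{conc}
For systems \eqref{main} with rational coefficients, the only D-algebraic components of Laurent series solutions are rational functions. For the reflected VAR(1) process under the assumptions of Theorem \ref{th3}, even this exception disappears. These results explain why the analysis of such models ends in infinite series and products. They do not exclude formulas in terms of functions that are themselves hypertranscendental, such as the gamma function or basic hypergeometric series.

Our theorems do not cover the equation with several shifts $s\mapsto s+\mu_ic$ in \cite[Section 3.3]{DA}, or the two-variable tandem equation in \cite[Section 4.1]{DA}. It would be interesting to settle both. Two further questions are whether Theorem \ref{th3} holds for every ray, and whether the mean workload in Section \ref{appl} obeys the same alternative as a function of the arrival rate.

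\appendix
\section{Proofs of Lemmas \ref{size} and \ref{conj}}\label{app}
\begin{proof}[Proof of Lemma \ref{size}]
\textbf{Step 1: A normal form.}
Put $\vartheta=x\,d/dx$. For some $\omega$, the monomials in $x,f,\vartheta f,\ldots,\vartheta^\omega f$ are linearly dependent over $\C$. Their coefficients lie in $\K$, so they are dependent over $\K$. Choose a nonzero $F\in\K[x,Y_0,\ldots,Y_\omega]$, of least total degree in the $Y_i$, with $F(x,f,\ldots,\vartheta^\omega f)=0$.

By minimality, the series $(\partial F/\partial Y_i)(x,f,\ldots,\vartheta^\omega f)$ are not all zero. Write them as $c_ix^v+O(x^{v+1})$, with a common $v$ and with the $c_i$ not all zero. Choose an integer $\nu>v$ so large that
\[
Q(t)=\sum_ic_i(t+\nu)^i
\]
has no positive integer root. Write $f=\pi+x^\nu y$, where $\pi$ is a polynomial of degree at most $\nu$ and $y=\sum_{n\ge1}y_nx^n$. Then $\vartheta^if=\vartheta^i\pi+x^\nu(\vartheta+\nu)^iy$.

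Expand $F$ about $(\pi,\ldots,\vartheta^\omega\pi)$. Its first derivatives there are again $c_ix^v+O(x^{v+1})$, and the terms of higher order contain the factor $x^{2\nu}$. So, for some polynomial $G_1$,
\[
0=F(x,\pi,\ldots,\vartheta^\omega\pi)+x^{\nu+v}Q(\vartheta)y+x^{\nu+v+1}G_1(x,y,\ldots,\vartheta^\omega y).
\]
Since $y(0)=0$, the first term is a polynomial divisible by $x^{\nu+v+1}$. Hence
\[
Q(\vartheta)y=x\,G(x,y,\ldots,\vartheta^\omega y)
\]
for a polynomial $G$ over $\K$. Let $\xi$ list $f_0,\ldots,f_\nu$ and the coefficients of $Q$ and $G$.

\medskip\noindent\textbf{Step 2: Denominators.}
Comparing the coefficients of $x^n$ gives a finite sum
\begin{equation}\label{hur}
Q(n)y_n=\sum b\,g\,y_{n_1}\cdots y_{n_l}.
\end{equation}
In each term, $g$ is a coefficient of $G$, $b$ is a positive integer, $0\le l\le\deg G$, and $n_1+\cdots+n_l\le n-1$. There is a constant $B\geq1$ such that the integers $b$ add up to at most $\frac12Bn^B$.

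Let $q_k\in\Z[X]$ be the linear form with $q_k(\xi)=Q(k)$ that is obtained by treating the coefficients of $Q$ as variables. Then $1\le|q_k|_*\le2(\omega+1)k^\omega$. Put $w_n=\prod_{k\le n}|q_k|_*^{\lfloor n/k\rfloor}$, so that $\log w_n\le Cn\log^2n$ for $n\ge2$. For each term of \eqref{hur},
\[
\frac{D_n}{Q(n)D_{n_1}\cdots D_{n_l}}=\prod_{k<n}Q(k)^{\lfloor n/k\rfloor-\sum_i\lfloor n_i/k\rfloor},
\]
and all the exponents are nonnegative. Multiply \eqref{hur} by $D_n/Q(n)$. By induction, $D_ny_n=P_n(\xi)$ for some $P_n\in\Z[X]$ with
\[
|P_n|_*\le Bn^B\cdot(Bn^B)^{n-1}w_n=(Bn^B)^nw_n .
\]
For $j\le n$, multiplying $P_j$ by $\prod_kq_k^{\lfloor n/k\rfloor-\lfloor j/k\rfloor}$ gives a polynomial that represents $D_ny_j=D_nf_{\nu+j}$ and obeys the same bound. For $j\le\nu$, the number $D_nf_j$ is represented by a single variable times $\prod_kq_k^{\lfloor n/k\rfloor}$. This proves the lemma.
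\end{proof}

\begin{proof}[Proof of Lemma \ref{conj}]
\textbf{Step 1: Nearby automorphisms.}
Write $\Q(\xi)=\Q(t,w)$, where the coordinates of $t=(t_1,\ldots,t_l)$ are algebraically independent and $w$ has degree $D$ over $\Q(t)$. The number $w$ is a simple root of its minimal polynomial. By the implicit function theorem, that polynomial has a root $w'$ near $w$ when $t$ is replaced by a nearby point $t'$.

If the coordinates of $t'$ are algebraically independent, then $(t,w)\mapsto(t',w')$ defines an embedding of $\Q(\xi)$ in $\C$. As this field is finitely generated, the embedding extends to an automorphism $\sigma$ of $\C$. Choose $\eta\in(0,1]$ so small that $\max_i|\sigma(\xi_i)-\xi_i|<\epsilon$ for all such $t'$ in the closed polydisc $\Omega$ of radius $\eta$ about $t$. If $l=0$, then $\Omega$ is a point and we take $\sigma$ to be the identity.

\medskip\noindent\textbf{Step 2: The norm.}
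In a fixed basis of $\Q(\xi)$ over $\Q(t)$, multiplication by $\xi_i$ has a matrix $M_i(t)/h(t)$, where $h$ and the entries of $M_i$ are integer polynomials. Shrink $\eta$ so that $h$ has no zero on $\Omega$. All these choices are independent of $P$. Put $\delta=\deg P$ and
\[
M=P(M_1/h,\ldots,M_p/h),\qquad\mathcal N=h^{D\delta}\det M .
\]
The matrix $M(t)$ represents multiplication by $P(\xi)\ne0$. So $\mathcal N$ is a nonzero integer polynomial of degree at most $C\delta$.

Some monomial of top degree in $\mathcal N$ has a nonzero integer coefficient, and this coefficient is unchanged by translation. Cauchy's inequality therefore gives $\max_\Omega|\mathcal N|\ge\eta^{C\delta}$. Points with algebraically independent coordinates are dense in $\Omega$. Choose such a point $t'$ with $|\mathcal N(t')|\ge\frac12\eta^{C\delta}$, and let $\sigma$ be a corresponding automorphism. Since $2^\delta\le|P|_*$, and by \eqref{upper},
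\[
|\det M(t')|\ge(2|P|_*)^{-C},\qquad\|M(t')\|\le|P|_*^{\,C}.
\]
The number $P(\xi)$ is a root of the characteristic polynomial of $M(t)$, so $\sigma(P(\xi))$ is an eigenvalue of $M(t')$. Its modulus is thus at least $|\det M(t')|/\|M(t')\|^{D-1}$, which proves the lemma.
\end{proof}

\end{document}
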